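\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Second Order Linear Model\\ with Dependent and Heavy-Tailed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second order linear model (SLM) adds a rank-$k$ quadratic form to a linear model in dimension $d$. Lin, Qiu, Hong and Ye learn it in one pass with $O(kd)$ memory from $O[k^2d\cdot\mathrm{polylog}(kd/\epsilon)]$ noise-free samples, provided the coordinates of an instance are independent and sub-gaussian. We remove both requirements. The distribution of the instances may be unknown and its coordinates may be dependent. We ask only for bounded fourth moments of its one-dimensional marginals and a small-ball property for quadratic polynomials. Our algorithm makes one pass, uses $O(kd)$ memory, converges globally and linearly, and reaches relative error $\epsilon$ after $O[kd\log(d/\epsilon)]$ samples, whatever the condition number of the target. Exact recovery survives the corruption of a small constant fraction of the labels. Under noise with first absolute moment $\sigma$, absolute error $\epsilon$ costs $O(\sigma^2kd\log d/\epsilon^2)$ further samples and no further memory. Apart from the logarithms, these sampling complexities are optimal even for Gaussian features and unlimited memory.
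\end{abstract}

\section{Introduction}

In the second order linear model (SLM), an instance $\x\in\R^d$ receives the label
\begin{equation}
y=\x^\top\w^*+\x^\top M^*\x+\xi ,\label{eq:slm}
\end{equation}
where $M^*$ is symmetric of rank at most $k$ and $\xi$ is noise. Phase retrieval, symmetric rank-one matrix sensing and the generalized factorization machine all have this form. The model has $\Theta(kd)$ parameters, so one would like to learn it from about $kd$ samples while storing about $kd$ numbers.

The one-pass guarantees in the literature rely on a product distribution. \citet{LY16} treat standard Gaussian features with $\tilde O(k^3d)$ samples. \citet{LQHY17} introduce the moment-estimation-sequence (MES) method. It needs $\tilde O(k^2d)$ noise-free samples when the coordinates are independent, sub-gaussian and moment invertible. \citet{L19} refine this bound, reaching $\tilde O(kd)$ for the diagonal-free variant of the model, while their worst case for Eq.~(\ref{eq:slm}) remains $\tilde O(k^2d)$. The conditions of these theorems also involve the singular values of $M^*$. For phase retrieval, stochastic gradient methods converge globally on rotation invariant features \citep{TV19} and locally in the presence of outliers \citep{DDC19}.

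More is known if the whole sample, about $kd^2$ numbers, may be stored. For $\w^*=0$, convex programs succeed with $O(kd)$ Gaussian or coordinate sub-gaussian instances \citep{CZ15,CCG15,KRT17}. \citet{HL26} lower the requirement on the independent coordinates to slightly more than four moments, and they also cover projective $4$-designs. Nonconvex batch guarantees linear in the rank are available for asymmetric rank-one measurements \citep{FS19,M26}. The latter work allows isotropic sub-gaussian vectors with dependent coordinates. It uses that the sensing operator is an isometry in expectation, and it points out that this fails for symmetric measurements.

Independence is a severe restriction for a model of feature interactions. We show that one-pass learning needs neither independence nor light tails. Our method estimates no moments. It minimizes a convex robust loss over a sequence of shrinking sets, and the work lies in doing so without storing a $d\times d$ matrix and without paying a second factor $k$ in samples. To this end $O(k)$ vectors are trained on the same stream and released into the model one at a time. We call this the staggered-release method.

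Several ingredients are borrowed. Subtracting pairs of samples is from \citet{CZ15} and \citet{CCG15}, and small-ball conditions are from \citet{Men15}. Restarting on shrinking sets is standard \citep{ANW12}. In particular, \citet{JKT23} combine it with thresholding and mirror descent, which for matrices takes $d^2$ memory. Our inner loop is a Frank--Wolfe iteration \citep{J13} driven by an online learner, as in \citet{AW17}, \citet{C19} and \citet{W21}. The learner is the update of \citet{O82} with a random step size. \citet{BGHS26} showed, by complex analysis, that a random step size gives this update small regret. We obtain the variant we need from the trace inequality of \citet{SBT17}, and we claim no novelty for that step. Using each copy of a randomized algorithm only once is the sketch switching idea of \citet{BJWY20}.

\textbf{Contribution} We give, to our knowledge, the first one-pass algorithm with $O(kd)$ memory that learns the SLM on an unknown distribution with dependent coordinates. It needs only four moments, and it handles noise and corrupted labels. For fixed distributional constants, its noise-free sampling complexity is $O[kd\log(d/\epsilon)]$. On the distributions of \citet{LQHY17}, this improves their main theorem by a factor $k$, replaces the polylogarithm by one logarithm, and removes the dependence on the spectrum of $M^*$.

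Section 2 fixes notation and states our assumptions. Section 3 describes the method, its guarantee (Theorem~\ref{thm:main}) and distributions to which it applies. Section 4 lays out the analysis and Section 5 concludes. Full proofs are in the appendix.

\section{Notation and Background}

A parameter is a pair $\theta=(\w,M)$ with $M$ symmetric, and $q_\theta(\x)\triangleq\x^\top\w+\x^\top M\x$. We use the inner product $\ip{\theta}{\theta'}=\w^\top\w'+\tr(MM')$ and its norm $\|\theta\|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$, and $\|\theta\|_*\triangleq\|\w\|_2+\|M\|_*$. Note that $\|\theta\|_*\le\sqrt{1+\mathrm{rank}(M)}\,\|\theta\|$. The conjugate transpose is $(\cdot)^{\mathsf H}$. The letters $c,C,C_1,\dots$ denote positive absolute constants. We take $1\le k\le d$ and put $\ell\triangleq\log(2ed)$. Memory is counted in real numbers, and an $m\times m$ eigendecomposition is counted as $O(m^3)$ operations.

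The samples $(\x,y)$ are i.i.d. The noise $\xi$ is independent of $\x$ and satisfies $\E|\xi|\le\sigma$. It need not be centered. With probability $\alpha$, decided by a coin independent of $(\x,\xi)$, the label (\ref{eq:slm}) is replaced by a draw from an arbitrary distribution that may depend on $\x$. Our only tail assumption on the instances is that, for some $L\ge1$,
\begin{equation}
\E(\bv^\top\x)^4\le L^2\quad\text{for all unit vectors }\bv\in\R^d .\label{eq:four}
\end{equation}

We read the samples in pairs $(\x,y),(\x',y')$ and write
\[
A\triangleq\x\x^\top-\x'\x'^\top,\quad \Phi\triangleq(\x-\x',A),\quad Y\triangleq y-y',\quad r(\theta)\triangleq\ip{\Phi}{\theta}-Y .
\]
The Huber loss at scale $h$ is $\rho(u)=u^2/(2h)$ for $|u|\le h$ and $\rho(u)=|u|-h/2$ otherwise. The risk
\[
f(\theta)\triangleq\E[\rho(r(\theta))-\rho(Y)]
\]
is finite because $|\rho'|\le1$. It is convex, with gradient $\E[\rho'(r(\theta))\Phi]$.

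\subsection{Learning without Moment Correction}

Suppose for a moment that the coordinates are independent with mean zero, unit variance, third moments $\kappa_j$ and fourth moments $\phi_j$. Then
\[
\E[(\x^\top M\x)\x\x^\top]=2M+\tr(M)I+\mathrm{diag}\big((\phi_j-3)M_{jj}\big).
\]
MES rests on this identity. It estimates the $2d$ moments and cancels the bias that they cause. This is possible under the Moment Invertible Property ($\tau$-MIP), which asks that $\phi_j-1-\kappa_j^2\ge\tau$ for every $j$.

With dependent coordinates the left side is governed by an unknown tensor with $\Theta(d^4)$ entries, which we can neither estimate nor store. The operator may also be far from an isometry. For example, let $\x=S\z$ with $\z$ standard Gaussian and $S$ an independent scalar. Then
\[
\mathrm{Var}(\x^\top M\x)=2\,\E S^4\,\|M\|_F^2+\mathrm{Var}(S^2)\,\tr(M)^2 ,
\]
which varies by a factor of order $k$ over rank-$k$ matrices of unit Frobenius norm. We therefore keep only a lower bound.

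\begin{defn}[Small-Ball Property]\label{def:sbp}
The distribution of $\x$ is $\mu$-SBP if, for an independent copy $\x'$,
\begin{equation}
\E\min\{(q_\theta(\x)-q_\theta(\x'))^2,1\}\ge\mu>0\label{eq:sbp}
\end{equation}
for all $\theta$ with $\|\theta\|=1$ and $\|\theta\|_*\le20\sqrt k$.
\end{defn}

Since $\phi_j-1-\kappa_j^2=\min_a\mathrm{Var}(x_j^2-ax_j)$, the SBP is a multivariate form of the MIP. Under four moments, the cap at $1$ in Eq.~(\ref{eq:sbp}) cannot be dropped. Take i.i.d.\ symmetric coordinates of unit variance whose modulus is $t^{-1/4}$ with probability $t$ and a fixed value otherwise. As $t\to0$, Eq.~(\ref{eq:four}) holds with $L^2=3$, and $\tau\to1$. Yet the labels $x_1^2$ and $x_2^2$ agree with probability at least $1-2t$, so $\Omega(1/t)$ samples are needed to tell them apart.

\section{The Staggered-Release Method}

The method halves the error in each stage. Suppose the current estimate $\bar\theta=(\bar\w,\bar M)$ has error at most $\delta$, and the orthonormal columns of $U\in\R^{d\times k}$ span a space containing the range of $\bar M$. Put $Q=I-UU^\top$ and $\cT=\{(\w,M):QMQ=0\}$. The orthogonal projection onto $\cT$ is $P_\cT(\w,M)=(\w,M-QMQ)$. For a real number $0<s\le k$, we look for a correction in
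\[
\cK\triangleq\{a+(0,N):\ a\in\cT,\ \|a\|\le\delta,\ N=N^\top,\ \|N\|_*\le R\},\qquad R\triangleq\sqrt s\,\delta .
\]
Matrices in $\cT$ have rank at most $2k$, so
\begin{equation}
\|Z\|_*\le(\sqrt{2k+1}+\sqrt k)\delta\le3\sqrt k\,\delta\qquad\text{for all }Z\in\cK .\label{eq:K}
\end{equation}

Algorithm~\ref{alg:inner} minimizes $f$ over $\bar\theta+\cK$. The part $a$ has $O(kd)$ coordinates and is learned by projected gradient steps. The part $N$ is assembled from unit vectors $\bv=(\bv_+,\bv_-)\in\mathbb C^d\times\mathbb C^d$ through
\[
N(\bv)\triangleq R\,\mathrm{Re}(\bv_+\bv_+^{\mathsf H}-\bv_-\bv_-^{\mathsf H}).
\]
This is a symmetric matrix of rank at most $4$ and nuclear norm at most $R$. Each vector has a complex step size, determined by a draw from the probability density $\beta_0(\vartheta)=\frac{\pi}{2}(1+\cosh\pi\vartheta)^{-1}$ on $\R$.

\begin{algorithm}
\begin{algorithmic}[1]
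\REQUIRE $\bar\theta,U,\delta,h,s$; number of blocks $T$; block length $b$.
\STATE Put $n=Tb$, $\gamma_1=\delta/(L\sqrt{6kdn})$, $\gamma_2=\sqrt{\ell/(24dn)}/L$ and $a_0=Z_0=0$. Split $\{1,\dots,n\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_T$ of length $b$.
\STATE For each $t\le T$ draw an independent \emph{seed} with three independent parts: a uniform unit vector $\bv^{(t)}_0\in\mathbb C^{2d}$, a number $\vartheta_t\sim\beta_0$, and a uniform index $i_t\in\mathcal I_t$.
\FOR{$t=1,\dots,T$}
\FOR{$i\in\mathcal I_t$}
\STATE If $i=i_t$, record $V_t=a_{i-1}+(0,N(\bv^{(t)}_{i-1}))$.
\STATE Read a new pair, giving $\Phi_i,A_i,r_i$. Put $c_i=(t/T)\,\rho'(r_i(\bar\theta+Z_{t-1}))$.
\STATE Let $a_i$ be the projection of $a_{i-1}-\gamma_1c_iP_\cT\Phi_i$ onto $\{a\in\cT:\|a\|\le\delta\}$.
\STATE Put $\tilde A_i=A_i\mathbf 1\{\gamma_2\|A_i\|_2\le1/2\}$ and $H_i=-\gamma_2c_i\,\mathrm{diag}(\tilde A_i,-\tilde A_i)$.
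\STATE For all $t'\ge t$, let $\bv^{(t')}_i$ be $\exp((1+\mathrm i\vartheta_{t'})H_i)\,\bv^{(t')}_{i-1}$ scaled to unit length.
\ENDFOR
\STATE Release vector $t$: $Z_t=\frac{t-1}{t+1}Z_{t-1}+\frac{2}{t+1}V_t$.
\ENDFOR
\STATE \textbf{Output:} the candidate $\bar\theta+Z_T$.
\end{algorithmic}
\caption{One trial}\label{alg:inner}
\end{algorithm}

Algorithm~\ref{alg:outer} runs such trials and checks their outputs on fresh samples. While the error is well above the noise level, it finds a suitable $s$ by doubling. In the noise-free case every stage is of this kind.

\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE $k,L,\mu,\sigma$; a bound $\delta_0\ge\|\theta^*\|$; accuracy $\epsilon\in(0,\delta_0)$; $\eta\in(0,1)$.
\STATE Put $J=\lceil\log_2(\delta_0/\epsilon)\rceil$, $\bar d=d+\log(J/\eta)$, $T=\lceil C_1L^2k/\mu\rceil$ and $\theta^{(0)}=0$.
\FOR{$j=0,\dots,J-1$}
\STATE Put $\bar\theta=\theta^{(j)}$, choose $U$, and set
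\[
\delta=\delta_j=2^{-j}\delta_0,\quad h=\delta+4\sigma,\quad\Gamma=2^{-10}\mu\delta^2/h,\quad \Lambda=(Lh)^2/(\mu\delta)^2 .
\]
A \emph{trial} runs Algorithm~\ref{alg:inner} with $b=\lceil C_1\Lambda s\ell d/T\rceil$. A \emph{check} averages a statistic over $\lceil C_2\Lambda k\bar d\rceil$ new pairs.
\IF{$\sigma\le2^{-10}\mu\delta$ (\emph{coarse stage})}
\STATE For $\nu=0,1,\dots$, run a trial with $s=\min\{k,2^\nu k/\ell\}$ and check its candidate $\theta$ with the statistic $\min\{r(\theta)^2/\delta^2,1\}$. Select the first candidate whose average is at most $\mu/32$.
\ELSE
\STATE (\emph{Fine stage}.) Run $J-j+\lceil\log_2(4/\eta)\rceil$ trials with $s=k$. Check each candidate $\theta$ with the statistic $\rho(r(\theta))-\rho(r(\bar\theta))$, clipped at $\pm36L^2k\delta^2/\Gamma$. Select the candidate with the least average, storing only the best so far.
\ENDIF
\STATE Obtain $\theta^{(j+1)}$ from the selected candidate by keeping the $k$ eigenvalues of largest modulus in its matrix part.
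\ENDFOR
\STATE \textbf{Output:} $\theta^{(J)}$.
\end{algorithmic}
\caption{Staggered-release method}\label{alg:outer}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that $\x$ satisfies Eq.~(\ref{eq:four}) and is $\mu$-SBP, that $\mathrm{rank}(M^*)\le k$, and that $\alpha\le2^{-11}\mu\epsilon/(\epsilon+4\sigma)$. Run Algorithm~\ref{alg:outer} with sufficiently large absolute constants $C_1,C_2$. Then, with probability at least $1-\eta$, the iterates $\theta^{(j)}=(\w^{(j)},M^{(j)})$ satisfy
\[
\big(\|\w^{(j)}-\w^*\|_2^2+\|M^{(j)}-M^*\|_F^2\big)^{1/2}\le2^{-j}\delta_0\qquad(0\le j\le J),
\]
so the output has error at most $\epsilon$, and the total number of samples read is at most
\begin{equation}
C\,\frac{L^2}{\mu^2}\,k\bar d\left[\log\frac{\delta_0}{\epsilon}+\Big(1+\frac{\sigma^2}{\mu^2\epsilon^2}\Big)\log(2d)\log\frac2\eta\right].\label{eq:N}
\end{equation}
The algorithm makes one pass. Its memory and its amortized number of operations per sample are $O(L^2kd/\mu)$.
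\end{thm}

Here $\bar d=O(d)$ unless $J/\eta$ is exponentially large in $d$. For constant $L,\mu,\eta$ and $\sigma=0$, the bound is $O[kd\log(d\delta_0/\epsilon)]$. Thus the factor $\log d$ is paid once, and a halving of the error costs $O(kd)$ samples on average. In this case the allowed corruption rate is the constant $2^{-11}\mu$, however small $\epsilon$ is.

When $\sigma=\alpha=0$, the input $\delta_0$ can be read from the data. The SBP gives $|Y|\ge\sqrt{\mu/2}\,\|\theta^*\|$ with probability at least $\mu/2$. Hence $\sqrt{2/\mu}\max_i|Y_i|$ over $\lceil(2/\mu)\log(1/\eta)\rceil$ pairs is a valid $\delta_0$ with probability $1-\eta$. By Chebyshev's inequality and Lemma~\ref{lem:mom}, with probability $1-\eta$ it exceeds $\|\theta^*\|$ by at most a factor polynomial in $k,L,1/\mu,1/\eta$.

The polynomial dependence on $k,d,\sigma,\epsilon$ in Eq.~(\ref{eq:N}) cannot be improved. Take Gaussian features and noise, and restrict $M^*$ to an off-diagonal block of size $\lfloor k/2\rfloor\times(d-\lfloor k/2\rfloor)$ and its transpose. The SLM is then a linear regression with $\Omega(kd)$ unknowns and uncorrelated features of constant variance. By the classical lower bounds it needs $\Omega[kd(1+\sigma^2/\epsilon^2)]$ samples when $\epsilon\le c\delta_0$. We do not prove that the logarithms are necessary. For $M^*=0$, a lower bound $\Omega[d\log(1/\epsilon)]$ is known for learners with $O(d^2)$ bits of memory \citep{OA26}, but that model counts bits and ours counts real numbers.

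\subsection{Distributions with the Small-Ball Property}

\begin{prop}\label{prop:ex}
In both cases below, Eq.~(\ref{eq:sbp}) holds for all unit $\theta$.

(a) The coordinates of $\x$ are independent and $\tau$-MIP, with mean zero, unit variance and $\E|x_j|^p\le K^p$ for some $p>4$. One may take $L^2=\max\{3,K^4\}$ and $\mu=(c\tau p^{-2}K^{-8})^{p/(p-4)}$.

(b) $\x=\bu+B\z$ satisfies Eq.~(\ref{eq:four}), where $\z$ has mean zero and satisfies Eq.~(\ref{eq:sbp}) with constant $\mu_0$ for all unit $\theta$. The pair $(\bu,B)\in\R^d\times\R^{d\times d}$ is independent of $\z$. Its law is arbitrary, except that the least singular value of $B$ is at least $\beta\in(0,1]$ with probability at least $1/2$. One may take $\mu=\mu_0\beta^4/(576L)$.
\end{prop}

Part (a) with $p=8$ covers the distributions in the main theorem of \citet{LQHY17}, with $\mu\ge c\tau^2$. Part (b) covers correlated Gaussians, multivariate $t$ distributions with more than four degrees of freedom, and mixtures of any number of nondegenerate Gaussians that obey Eq.~(\ref{eq:four}). It also covers \emph{every} distribution obeying Eq.~(\ref{eq:four}) once it is perturbed by independent Gaussian noise. The constants do not involve $d$ or $k$.

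Our comparison with \citet{LQHY17} is for constant $\tau$, as in their definition of the MIP. Their stated bound is additive in $1/\tau^2$, whereas powers of $1/\mu$ multiply our memory and sampling complexity. We claim no improvement as $\tau\to0$, and we do not treat the diagonal-free model.

\section{Theoretical Analysis}

The analysis has three parts. A trial nearly minimizes the risk, a small risk implies a small recovery error, and most stages can use a small $s$. We begin with the behavior of a single vector on a fixed sequence of matrices.

\begin{lem}\label{lem:oja}
Fix real symmetric $2d\times2d$ matrices $H_1,\dots,H_n$ with $\|H_i\|_2\le1/2$. Let $\bv_0$ be a uniform unit vector in $\mathbb C^{2d}$, and let $\vartheta\sim\beta_0$ be independent of it. Let $\bv_i$ be $\exp((1+\mathrm i\vartheta)H_i)\bv_{i-1}$ scaled to unit length, and put $P_i=\E\bv_i\bv_i^{\mathsf H}$. Then
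\[
\lambda_{\max}\Big(\sum_iH_i\Big)\le\frac\ell2+\sum_i\tr(H_iP_{i-1})+2\sum_i\tr(H_i^2P_{i-1}).
\]
\end{lem}

The lemma says nothing about a vector that is already part of the model, because the matrices $H_i$ then depend on its seed. This is the reason for the staggered release. Vector $t$ learns from all the first $t$ blocks but influences none of them. The regret term $\ell/2$ is therefore paid once for the whole trial, and not once for each of the $T$ steps.

\begin{thm}\label{thm:inner}
Under Eq.~(\ref{eq:four}), and for any distribution of the labels, Algorithm~\ref{alg:inner} returns $\bar\theta+Z_T$ with $Z_T\in\cK$ and
\[
\E f(\bar\theta+Z_T)-\min_{Z\in\cK}f(\bar\theta+Z)\le5L\delta\sqrt{\frac{kd}{n}}+10L\delta\sqrt{\frac{s\ell d}{n}}+\frac{144L^2k\delta^2}{hT}.
\]
Its memory and its number of operations per pair are $O((k+T)d)$.
\end{thm}

The last term sets the memory. It scales as $\delta^2/h$, like the target accuracy $\Gamma$, so the same $T$ serves at every noise level. The next lemma converts risk into recovery error. It is the only step that uses the SBP.

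\begin{lem}\label{lem:growth}
Under the assumptions of Theorem~\ref{thm:main}, consider a stage with $\|\bar\theta-\theta^*\|\le\delta$. For $\theta\in\bar\theta+\cK$ put $D(\theta)=\E\min\{\ip{\Phi}{\theta-\theta^*}^2/\delta^2,1\}$.

(a) If $D(\theta)<\mu/16$, then $\|\theta-\theta^*\|\le\delta/4$.

(b) $D(\theta)\le\frac{\mu}{128}\big[1+(f(\theta)-f(\theta^*))/\Gamma\big]$.

(c) In a coarse stage, $|\E\min\{r(\theta)^2/\delta^2,1\}-D(\theta)|\le\mu/128$.
\end{lem}

Taking $s=k$ in every stage would cost $kd\log d$ samples per halving. However, the values of $s$ that are actually needed sum to $O(k)$ over all stages, for every spectrum of $M^*$.

\begin{lem}\label{lem:amort}
There are numbers $k_j\in[0,k]$, depending only on $M^*$ and $\delta_0$, with $\sum_jk_j\le6k$ and the following property. If $\|\bar\theta-\theta^*\|\le\delta_j$ in stage $j$ and $s\ge k_j$, then $\theta^*\in\bar\theta+\cK$.
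\end{lem}

By Theorem~\ref{thm:inner} and Lemma~\ref{lem:amort}, a trial with $s\ge k_j$ succeeds with constant probability. By Lemma~\ref{lem:growth}, the checks select only candidates that halve the error. Appendix~\ref{app:main} adds up the cost of the trials and proves Theorem~\ref{thm:main}.

\section{Conclusion}

Four moments and a small-ball property suffice to learn the SLM in one pass with $O(kd)$ memory and nearly optimal sampling complexity. The features need not be independent, and their skewness and kurtosis need not be estimated. We have not optimized the constants. It remains open whether the memory can be made independent of $L$ and $\mu$, and whether two moments are enough.

\appendix

\section{Preliminary}

Besides the inequalities of Hoeffding, Bernstein and Ville, we use three known results.

\begin{thm}[{\citealp[Corollary 3.3]{SBT17}, Frobenius norm}]\label{thm:sbt}
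For Hermitian matrices $H_1,\dots,H_n$,
\[
\log\Big\|\exp\Big(\sum_iH_i\Big)\Big\|_F\le\int_\R\log\big\|e^{(1+\mathrm i\vartheta)H_n}\cdots e^{(1+\mathrm i\vartheta)H_1}\big\|_F\,\beta_0(\vartheta)\,d\vartheta .
\]
\end{thm}

\begin{thm}[Hardy's inequality]\label{thm:hardy}
If $g\ge0$ and $\varphi(t)=\int_0^tg$, then $\int_0^\infty\varphi(t)^2t^{-2}dt\le4\int_0^\infty g^2$.
\end{thm}

\begin{thm}[\citealp{R09}]\label{thm:rio}
For martingale differences $X_j$ and $m>2$, $\|\sum_jX_j\|_{L_m}^2\le(m-1)\sum_j\|X_j\|_{L_m}^2$.
\end{thm}

The analysis of the algorithm uses Eq.~(\ref{eq:four}) through the following bounds.

\begin{lem}\label{lem:mom}
For every $\theta$ we have $\E\ip\Phi\theta^2\le2L^2\|\theta\|_*^2$. Moreover,
\[
\E A^2\preceq2L^2d\,I,\qquad\E\|A\|_2^2\le2L^2d^2,\qquad\E\|P_\cT\Phi\|^2\le6L^2kd .
\]
\end{lem}

\begin{proof}
Diagonalizing $M$ and using the triangle inequality gives $\|q_\theta(\x)\|_{L_2}\le\sqrt L\|\w\|_2+L\|M\|_*$. The first claim follows since $\E\ip\Phi\theta^2=2\mathrm{Var}(q_\theta(\x))$. Next, $\E A^2\preceq2\E[\|\x\|_2^2\x\x^\top]$, and for a unit vector $\bv$ we have $\sum_j\E[x_j^2(\bv^\top\x)^2]\le dL^2$ by Cauchy--Schwarz. Taking the trace bounds $\E\|A\|_F^2$ and hence $\E\|A\|_2^2$. Finally $\|P_\cT\Phi\|^2\le\|\x-\x'\|_2^2+2\|AU\|_F^2$, whose mean is at most $2Ld+4L^2kd$.
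\end{proof}

\section{Proof of Lemma \ref{lem:oja}}

Let $W=e^{(1+\mathrm i\vartheta)H_n}\cdots e^{(1+\mathrm i\vartheta)H_1}$. The matrix $e^{\mathrm i\vartheta H_i}$ is unitary, and $e^u\le1+u+u^2$ for $|u|\le1$. Therefore
\[
\log\|W\bv_0\|_2^2=\sum_i\log(\bv_{i-1}^{\mathsf H}e^{2H_i}\bv_{i-1})\le\sum_i\bv_{i-1}^{\mathsf H}(2H_i+4H_i^2)\bv_{i-1}.
\]
For a lower bound, fix $\vartheta$. The singular value decomposition gives $\|W\bv_0\|_2^2=\|W\|_F^2\sum_jp_j|\bu_j^{\mathsf H}\bv_0|^2$, with unit vectors $\bu_j$ and a probability vector $(p_j)$. Each $|\bu_j^{\mathsf H}\bv_0|^2$ has the $\mathrm{Beta}(1,2d-1)$ distribution, so its logarithm has mean $-\sum_{m=1}^{2d-1}1/m\ge-\ell$. By concavity of the logarithm and then Theorem~\ref{thm:sbt},
\[
\E\log\|W\bv_0\|_2^2\ge\E\log\|W\|_F^2-\ell\ge2\lambda_{\max}\Big(\sum_iH_i\Big)-\ell .
\]
Combining the two displays proves the lemma.\qed

\section{Proof of Theorem \ref{thm:inner}}

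Each $V_t$ lies in the compact convex set $\cK$, and so does each $Z_t$. Fix a minimizer $Z^\circ=a^\circ+(0,N^\circ)$ of $f(\bar\theta+\cdot)$ over $\cK$. Put
\[
e_t=f(\bar\theta+Z_t)-f(\bar\theta+Z^\circ),\qquad G_t=\nabla f(\bar\theta+Z_{t-1}).
\]

\paragraph{Reduction to linear losses.}
Since $\rho'$ is $(1/h)$-Lipschitz, Lemma~\ref{lem:mom} gives $f(\theta+\Delta)\le f(\theta)+\ip{\nabla f(\theta)}{\Delta}+L^2\|\Delta\|_*^2/h$. By Eq.~(\ref{eq:K}), $\|V_t-Z_{t-1}\|_*\le6\sqrt k\delta$. By convexity, $\ip{G_t}{Z^\circ-Z_{t-1}}\le-e_{t-1}$. Hence
\[
e_t\le\frac{t-1}{t+1}e_{t-1}+\frac2{t+1}\ip{G_t}{V_t-Z^\circ}+\frac{144L^2k\delta^2}{h(t+1)^2}.
\]
Multiplying by $t(t+1)/2$ and summing over $t$ yields
\begin{equation}
e_T\le\frac2{T+1}\sum_{t=1}^T\frac tT\ip{G_t}{V_t-Z^\circ}+\frac{144L^2k\delta^2}{hT}.\label{eq:fw}
\end{equation}

\paragraph{Averaging over an unreleased seed.}
The matrix $P_i$ of Lemma~\ref{lem:oja} is a deterministic function of $H_1,\dots,H_i$. From now on $P_i$ denotes this function evaluated at the random matrices produced by the algorithm. Since $|c_i|\le1$, we have $\|H_i\|_2\le1/2$, so the inequality of Lemma~\ref{lem:oja} holds on every sample path. Let $P_i^{+},P_i^{-}$ be the two diagonal blocks of $P_i$, and put
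\[
\bar N_i=R\,\mathrm{Re}(P_i^{+}-P_i^{-}),\qquad\bar V_i=a_i+(0,\bar N_i).
\]
Then $\|\bar N_i\|_*\le R$.

Condition on all the data and on seeds $1,\dots,t-1$. This determines $G_t$ and all $H_i,a_i$ in blocks $1,\dots,t$, and it leaves the law of seed $t$ unchanged. The conditional mean of $V_t$ is therefore $b^{-1}\sum_{i\in\mathcal I_t}\bar V_{i-1}$.

Next, let $\mathcal F_{i-1}$ be generated by all the seeds and the first $i-1$ pairs. For $i\in\mathcal I_t$, the quantities $Z_{t-1}$, $P_{i-1}$ and $\bar V_{i-1}$ are $\mathcal F_{i-1}$-measurable, and $\E[c_i\Phi_i\mid\mathcal F_{i-1}]=(t/T)G_t$. These two observations give
\begin{equation}
\E\sum_{t=1}^T\frac tT\ip{G_t}{V_t-Z^\circ}=\frac1b\,\E\sum_{i=1}^nc_i\Big[\ip{\Phi_i}{a_{i-1}-a^\circ}+\tr\big(A_i(\bar N_{i-1}-N^\circ)\big)\Big].\label{eq:couple}
\end{equation}

\paragraph{The part in $\cT$.}
Projection does not increase the distance to $a^\circ$, and $a_{i-1}-a^\circ\in\cT$. Thus
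\[
2\gamma_1c_i\ip{\Phi_i}{a_{i-1}-a^\circ}\le\|a_{i-1}-a^\circ\|^2-\|a_i-a^\circ\|^2+\gamma_1^2\|P_\cT\Phi_i\|^2 .
\]
Summing and using Lemma~\ref{lem:mom},
\begin{equation}
\E\sum_ic_i\ip{\Phi_i}{a_{i-1}-a^\circ}\le\frac{\delta^2}{2\gamma_1}+3\gamma_1L^2kdn=L\delta\sqrt{6kdn}.\label{eq:tan}
\end{equation}

\paragraph{The nuclear norm part.}
Put $B_i=\bar N_{i-1}-N^\circ$, so that $\|B_i\|_*\le2R$. By construction,
\begin{align*}
\tr(H_iP_{i-1})&=-\frac{\gamma_2}{R}\,c_i\tr(\tilde A_i\bar N_{i-1}),\\
\lambda_{\max}\Big(\sum_iH_i\Big)&=\gamma_2\Big\|\sum_ic_i\tilde A_i\Big\|_2\ge-\frac{\gamma_2}R\sum_ic_i\tr(\tilde A_iN^\circ).
\end{align*}
Also $H_i^2\preceq\gamma_2^2\,\mathrm{diag}(A_i^2,A_i^2)$ and $\tr P_{i-1}=1$, so $\E[\tr(H_i^2P_{i-1})\mid\mathcal F_{i-1}]\le2\gamma_2^2L^2d$. Lemma~\ref{lem:oja} now gives
\[
\E\sum_ic_i\tr(\tilde A_iB_i)\le\frac{R\ell}{2\gamma_2}+4\gamma_2L^2dnR .
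\]
To undo the truncation, use $\mathbf 1\{\gamma_2\|A_i\|_2>1/2\}\le2\gamma_2\|A_i\|_2$. By Cauchy--Schwarz and Lemma~\ref{lem:mom},
\[
\E\big[|\tr((A_i-\tilde A_i)B_i)|\ \big|\ \mathcal F_{i-1}\big]\le2\gamma_2\cdot\sqrt2Ld\cdot2\sqrt2LR=8\gamma_2L^2dR .
\]
Therefore
\begin{equation}
\E\sum_ic_i\tr(A_iB_i)\le R\Big(\frac\ell{2\gamma_2}+12\gamma_2L^2dn\Big)=L\delta\sqrt{24s\ell dn}.\label{eq:nor}
\end{equation}
Substitute Eqs.~(\ref{eq:couple})--(\ref{eq:nor}) into Eq.~(\ref{eq:fw}). Since $(T+1)b\ge n$, $2\sqrt6\le5$ and $2\sqrt{24}\le10$, the risk bound follows.

\paragraph{Implementation.}
An element $(\w,M)\in\cT$ is stored as $(\w,MU,U^\top MU)$. In this form, evaluating $q_\theta(\x)$, adding a multiple of $P_\cT\Phi_i$, and computing $\|M\|_F^2=2\|MU\|_F^2-\|U^\top MU\|_F^2$ each take $O(kd)$ operations. The estimate $\bar\theta+Z_t$ is an element of $\cT$ plus at most $4t$ signed rank-one matrices. The range of $H_i$ is spanned by at most four known vectors, so its exponential is applied to a vector in $O(d)$ operations. At most $T$ vectors are updated per pair.\qed

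\section{Proof of Lemma \ref{lem:growth}}

Put $\Delta=\theta-\theta^*$ and $u=\ip\Phi\Delta$. Since $\delta>\epsilon$ in every stage, the assumption on $\alpha$ gives $\alpha\le\alpha h/\delta\le2^{-11}\mu$. A pair is corrupted with probability at most $2\alpha$, independently of $\Phi$. On a clean pair $r(\theta)=u-\zeta$, where $\zeta=\xi-\xi'$ is symmetric and independent of $\Phi$. Moreover $\E|\zeta|\le2\sigma$, so $\mathbb P(|\zeta|\le4\sigma)\ge1/2$.

(a) By Eq.~(\ref{eq:K}), $\|\Delta\|_*\le3\sqrt k\delta+\sqrt{2k+1}\,\delta\le5\sqrt k\delta$. If $\|\Delta\|>\delta/4$, then Definition~\ref{def:sbp} applies to $\Delta/\|\Delta\|$, and
\[
D(\theta)\ge\tfrac1{16}\E\min\{u^2/\|\Delta\|^2,1\}\ge\mu/16 .
\]

(b) The function $\psi(t)=\E[\rho(t-\zeta)-\rho(\zeta)]$ is convex and even, with $\psi(0)=\psi'(0)=0$. For $0\le t\le\delta$, the difference $\rho'(t-\zeta)-\rho'(-\zeta)$ is nonnegative, and it equals $t/h$ when $|\zeta|\le4\sigma$. So $\psi'(t)\ge t/(2h)$ on $[0,\delta]$. Integrating, and using convexity beyond $\delta$, we get
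\[
\psi(t)\ge\frac{\min\{t^2,\delta|t|\}}{4h}\qquad\text{for all }t\in\R .
\]
In particular $\E\psi(u)\ge\delta^2D(\theta)/(4h)$ and $|u|\le\delta+4h\psi(u)/\delta$. On corrupted pairs we use that $\rho$ is $1$-Lipschitz. This gives
\begin{align*}
f(\theta)-f(\theta^*)&\ge(1-2\alpha)\E\psi(u)-2\alpha\E|u|\\
&\ge\Big(1-2\alpha-\frac{8\alpha h}\delta\Big)\E\psi(u)-2\alpha\delta\ \ge\ \frac{\delta^2}{8h}D(\theta)-2\alpha\delta .
\end{align*}
The claim follows because $8h\Gamma/\delta^2=\mu/128$ and $16\alpha h/\delta\le\mu/128$.

(c) The map $t\mapsto\min\{t^2/\delta^2,1\}$ takes values in $[0,1]$ and is $(2/\delta)$-Lipschitz. The difference is thus at most $2\alpha+4\sigma/\delta\le2^{-10}\mu+2^{-8}\mu\le\mu/128$.\qed

\section{Proof of Lemma \ref{lem:amort}}

Write $M^*=\sum_i\lambda_i\bu_i\bu_i^\top$ with orthonormal $\bu_i$ and $0<|\lambda_1|\le|\lambda_2|\le\cdots$. Starting from $0$, lay out consecutive intervals of lengths $\lambda_1^2,\lambda_2^2,\dots$. Let $g$ equal $1/|\lambda_i|$ on the $i$-th interval and $0$ after the last. Then $g$ is nonincreasing and $\int g^2=\mathrm{rank}(M^*)\le k$. Define
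\[
\varphi(t)=\int_0^tg,\qquad k_j=\varphi(\delta_j^2)^2/\delta_j^2 .
\]
Cauchy--Schwarz gives $k_j\le k$. The intervals $[\delta_j^2,4\delta_j^2)$ are disjoint and $\varphi$ is nondecreasing. By Theorem~\ref{thm:hardy},
\[
\frac34\sum_jk_j\le\sum_j\int_{\delta_j^2}^{4\delta_j^2}\frac{\varphi(t)^2}{t^2}\,dt\le4k ,
\]
so $\sum_jk_j\le6k$.

Since $Q\bar M=0$, we have $\theta^*-\bar\theta=P_\cT(\theta^*-\bar\theta)+(0,QM^*Q)$. The first term has norm at most $\delta_j$. For the second, put $p_i=\|Q\bu_i\|_2^2\in[0,1]$, and let $E$ consist of a fraction $p_i$ of the $i$-th interval for every $i$. Its length is
\[
|E|=\sum_ip_i\lambda_i^2=\|QM^*\|_F^2=\|Q(M^*-\bar M)\|_F^2\le\delta_j^2 .
\]
As $g$ is nonincreasing,
\[
\|QM^*Q\|_*\le\sum_ip_i|\lambda_i|=\int_Eg\le\varphi(\delta_j^2)=\sqrt{k_j}\,\delta_j\le R .\qquad\qed
\]

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The coarse stages come before the fine stages. Call stage $j$ \emph{valid} if $\|\theta^{(j)}-\theta^*\|\le\delta_j$. Stage $0$ is valid. Suppose a stage selects a candidate $\theta$ with $\|\theta-\theta^*\|\le\delta_j/4$. Truncation gives a best rank-$k$ approximation, so it moves $\theta$ by at most $\|\theta-\theta^*\|$. Hence $\|\theta^{(j+1)}-\theta^*\|\le\delta_{j+1}$.

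\paragraph{Trials.}
Call a trial \emph{eligible} if $s\ge k_j$, and \emph{accurate} if its candidate satisfies $f(\theta)\le f(\theta^*)+\Gamma$. Every trial has $s\ell\ge k$, so the bound of Theorem~\ref{thm:inner} is at most
\[
\Big(\frac{15}{\sqrt{C_1}}+\frac{144}{C_1}\Big)\frac{\mu\delta^2}h\le\frac\Gamma8
\]
for large $C_1$. The excess risk over the minimum on $\bar\theta+\cK$ is nonnegative. By Markov's inequality and Lemma~\ref{lem:amort}, an eligible trial in a valid stage is accurate with probability at least $7/8$, conditionally on the past.

Give a trial the \emph{weight} $\omega=s\ell/k\in[1,\ell]$. Since $T\le\lceil C_1\Lambda s\ell d\rceil$, the trial and its check read at most $C\Lambda k\bar d\,\omega$ samples.

\paragraph{Checks.}
Call a coarse check \emph{right} if its average is within $\mu/256$ of its mean. Call a fine check right if its average is within $\Gamma$ of $f(\theta)-f(\bar\theta)$. Let $n'$ be the number of pairs in a check.

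By Hoeffding's inequality, a coarse check is wrong with probability at most $2\exp(-cn'\mu^2)$. In a fine check, Lemma~\ref{lem:mom} and Eq.~(\ref{eq:K}) bound the second moment of the unclipped statistic by $v=18L^2k\delta^2$. Clipping at $\pm2v/\Gamma$ changes the mean by at most $\Gamma/2$. By Bernstein's inequality, the check is wrong with probability at most $2\exp(-cn'\Gamma^2/v)$, and $v/\Gamma^2\le C\Lambda k$. In both cases the conditional probability of a wrong check is at most $e^{-C_3\bar d}$, where $C_3$ can be made as large as we wish by increasing $C_2$.

\paragraph{Coarse stages.}
In a valid coarse stage, a right check is within $3\mu/256$ of $D(\theta)$ by Lemma~\ref{lem:growth}(c). An accurate candidate has $D(\theta)\le\mu/64$ by part (b), so it is selected. Any selected candidate has $D(\theta)\le11\mu/256<\mu/16$, so the next stage is valid by part (a).

Follow the algorithm until the coarse stages end or the first wrong check is completed. All trials in this period take place in valid stages. Let $S$ and $F$ be the running total weights of the accurate and of the inaccurate eligible trials. For $0\le t\le1$,
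\[
\tfrac18e^{t}+\tfrac78e^{-t/3}\le1,
\]
because the left side is convex and the inequality holds at both endpoints. Taking $t=\omega/\ell$ shows that $\exp((3F-S)/(3\ell))$ is a supermartingale. By Ville's inequality, with probability at least $1-\eta/4$,
\begin{equation}
3F-S\le3\ell\log(4/\eta)\qquad\text{throughout this period.}\label{eq:ville}
\end{equation}

Put $\Omega=J+12\ell$. In stage $j$, the weights of the ineligible trials are distinct powers of two below $k_j\ell/k$, so they sum to at most $2k_j\ell/k$. The first eligible trial has weight at most $1+2k_j\ell/k$. By Lemma~\ref{lem:amort}, each of these two kinds of trial has total weight at most $\Omega$ over all stages.

While all checks are right, an accurate eligible trial ends its stage. It is therefore either the first eligible trial of the stage, or it directly follows an inaccurate eligible trial of at least half its weight. Hence $S\le\Omega+2F$. With Eq.~(\ref{eq:ville}) this gives $F\le\Omega+3\ell\log(4/\eta)$. So, while all checks are right, the total weight is at most
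\[
\Omega+S+F\le5\Omega+9\ell\log(4/\eta)\triangleq\Omega' .
\]

We have $(\Omega'+1)/\eta\le CJd/\eta^2\le Ce^{2\bar d}$. For large $C_3$, with probability at least $1-\eta/4$ none of the first $\lfloor\Omega'\rfloor+1$ coarse checks is wrong. On this event and Eq.~(\ref{eq:ville}), there cannot be $\lfloor\Omega'\rfloor+1$ coarse trials, since every weight is at least $1$. Thus the coarse stages all terminate and each achieves its error bound. As $h\le2\delta$ in these stages, they read at most $C(L/\mu)^2k\bar d\,\Omega'$ samples.

\paragraph{Fine stages.}
Stage $j$ runs $m_j=J-j+\lceil\log_2(4/\eta)\rceil$ trials, all of them eligible. The probability that some valid fine stage has no accurate trial is at most $\sum_j8^{-m_j}\le\eta/4$. There are at most $CJ^2/\eta$ fine checks, so for large $C_3$ they are all right with probability at least $1-\eta/4$. On these events, the candidate selected in a valid stage has $f(\theta)\le f(\theta^*)+3\Gamma$. Lemma~\ref{lem:growth}(b) gives $D(\theta)\le\mu/32$, and part (a) gives $\|\theta-\theta^*\|\le\delta_j/4$. By induction the error bound holds for all $j\le J$.

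In a fine stage $h/\delta_j\le2^{11}\sigma/(\mu\delta_j)$, and $\delta_j>2^{J-1-j}\epsilon$. The fine stages therefore read at most
\[
C\frac{L^2}{\mu^2}k\bar d\,\ell\,\frac{\sigma^2}{\mu^2\epsilon^2}\sum_{j<J}m_j4^{-(J-1-j)}\le C'\frac{L^2}{\mu^2}k\bar d\,\ell\,\frac{\sigma^2}{\mu^2\epsilon^2}\log\frac4\eta
\]
samples. Adding the two counts gives Eq.~(\ref{eq:N}). The four exceptional events have total probability at most $\eta$.

\paragraph{Memory and time.}
By Theorem~\ref{thm:inner}, a trial takes $O(Td)$ memory and $O(Td)$ operations per pair. The same holds for a check, and at most two candidates are stored at a time. The matrix of a candidate is a sum of $O(T)$ rank-one terms, so its truncation takes $O(Td)$ memory and $O(T^2d)$ operations. This happens once per stage, and a stage reads at least $T$ pairs. Since $T=O(L^2k/\mu)$, the proof is complete.\qed

\section{Proof of Proposition \ref{prop:ex}}

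Fix $\theta=(\w,M)$ with $\|\theta\|=1$.

(a) For a unit vector $\bv$, $\E(\bv^\top\x)^4=3+\sum_jv_j^4(\phi_j-3)\le\max\{3,K^4\}$. By independence,
\[
\mathrm{Var}(q_\theta(\x))=4\sum_{i<j}M_{ij}^2+\sum_j\mathrm{Var}(w_jx_j+M_{jj}x_j^2).
\]
The covariance matrix of $(x_j,x_j^2)$ has determinant at least $\tau$ and trace $\phi_j\le K^4$. Its least eigenvalue is therefore at least $v\triangleq\tau/K^4\le1$. So $u=q_\theta(\x)-q_\theta(\x')$ satisfies $\E u^2\ge2v$.

Put $m=p/2$. The variable $q_\theta(\x)-\E q_\theta(\x)$ is the sum of the martingale differences
\[
X_j=w_jx_j+M_{jj}(x_j^2-1)+2x_j\sum_{i<j}M_{ij}x_i .
\]
Theorem~\ref{thm:rio}, applied to the inner sum, gives
\[
\|X_j\|_{L_m}\le K|w_j|+2K^2|M_{jj}|+2K^2\sqrt m\Big(\sum_{i<j}M_{ij}^2\Big)^{1/2}.
\]
A second application gives $\|u\|_{L_m}\le K'\triangleq CpK^2$. For $t=(K'^m/v)^{1/(m-2)}\ge1$ we have $\E[u^2\mathbf 1\{|u|>t\}]\le K'^mt^{2-m}=v$. Hence
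\[
\E\min\{u^2,1\}\ge t^{-2}\E[u^2\mathbf 1\{|u|\le t\}]\ge v/t^2=(v/K'^2)^{p/(p-4)} .
\]

(b) Since $\bu=\E[\x\mid\bu,B]$, we have $\E\bu\bu^\top\preceq\E\x\x^\top\preceq LI$. By Markov's inequality, $\|M\bu\|_2\le2\sqrt L\|M\|_F$ with probability at least $3/4$. So with probability at least $1/4$, this bound holds and the least singular value of $B$ is at least $\beta$. On that event,
\[
1\le\|\w\|_2+\|M\|_F\le6\sqrt L\max\{\|\w+2M\bu\|_2,\|M\|_F\},
\]
and $\theta'=(B^\top(\w+2M\bu),B^\top MB)$ has norm at least $\beta^2/(6\sqrt L)$.

Condition on such $(\bu,B)$ and on $\x'$. Then $q_\theta(\x)-q_\theta(\x')=q_{\theta'}(\z)-a$ for a constant $a$. Let $\z'$ be an independent copy of $\z$. From $\min\{(t-t')^2,1\}\le2\min\{t^2,1\}+2\min\{t'^2,1\}$ we obtain
\[
\E\min\{(q_{\theta'}(\z)-a)^2,1\}\ge\frac14\E\min\{(q_{\theta'}(\z)-q_{\theta'}(\z'))^2,1\}\ge\frac{\mu_0}4\cdot\frac{\beta^4}{36L}.
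\]
Multiplying by the probability $1/4$ gives the claim.\qed

\end{document}
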